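# Sharp Guarantees for Closed-form Liquidation without Short Sales under an Adverse Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what is lost when a liquidation strategy, derived as if short sales were allowed, is cut off at zero inventory. Performance is measured by the gain over the schedule that ignores the price signal. Price impact is linear, with a temporary part and an optional transient part whose kernel is convex and nonincreasing. The drift is adverse, meaning that the price net of holding costs is a supermartingale.

We prove that the cut-off strategy earns at least one half of the optimal gain. Halving the signal raises the guarantee to $3/4$. An explicit pointwise transformation raises it to $\sin^2x_*=0.8055\ldots$, where $x_*\in(0,\pi/2)$ solves $x_*\sin x_*=1$. All three constants are sharp, and no strategy that observes only the price and the unconstrained inventory can guarantee more than the last one. In the two-stock model of Cesari and Zheng, the worst-case share earned by their feedback formula, over all horizons and initial states, is exactly $1/2$ when their parameter condition holds and exactly $0$ when it fails.

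## 1 Introduction

A broker who sells a block of shares for a client is normally not allowed to sell more than the block. The tractable models of execution with a price signal leave this constraint out, and their optimal inventory becomes negative when the signal is strong. The usual remedy is to follow the formula and stop when nothing is left. We ask how much of the value of the signal survives this remedy.

Unconstrained liquidation with linear impact is well understood. Almgren and Chriss [4] find the optimal schedule without a signal. Schied [13] treats a general semimartingale price. Neuman and Voß [12] and Abi Jaber and Neuman [2] give explicit strategies with signals and transient impact. Gatheral and Schied [10] argue that negative inventory is improbable for reasonable parameters, and Schied [13, Remark 1] notes that early termination destroys optimality.

The constrained problem is harder. Brunovský et al. [5] reduce it to a singular boundary value problem when the price is a geometric Brownian motion. Cesari and Zheng [7] derive a maximum principle for it. Abi Jaber et al. [1] characterize constrained optima by Lagrange multipliers and compute them iteratively.

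Our starting point is Cesari and Zheng [6], where the signal comes from a second, cointegrated stock. Under a condition on the parameters they obtain an explicit solution of the Hamilton–Jacobi–Bellman (HJB) equation and an explicit strategy, stopped at zero inventory. They observe that this solution is in general not the value function. They support the strategy by a numerical comparison with a problem in which the stopping time is replaced by the fixed horizon. We know of no parameter-free guarantee for a stopped strategy, in their model or in the others above.

The contributions of this paper are the following.

- For an adverse drift and a convex nonincreasing impact kernel, we prove the guarantees $1/2$, $3/4$ and $0.8055\ldots$ for three explicit modifications of the unconstrained solution (Theorem 3.1).
- We show that the last constant cannot be improved without observing more than the price and the unconstrained solution, even if the model is known (Theorem 3.2).
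- In the model of [6], we show that the parameter condition is exactly the threshold at which the guarantee of the feedback formula falls from $1/2$ to $0$ (Theorem 4.2). All three constants are already sharp within that model (Theorem 4.3).

Several tools are borrowed. The role of convex kernels in execution goes back to Alfonsi et al. [3]. The ground state transform and Picone's inequality are classical; see Frank and Seiringer [9] for nonlocal forms. We also use an inequality of Stroock–Varopoulos type, Moreau's decomposition, and the argument behind the Beurling–Deny criterion. Spending just enough inventory to maintain a target ratio is the threat-based idea of El-Yaniv et al. [8], developed for concave revenues by Lin et al. [11].

Section 2 sets up the problem and Section 3 states the general guarantees. Section 4 treats the mean-reverting portfolio. Section 5 examines what happens without the two main assumptions, and Section 6 concludes. The proofs are collected in Appendix A.

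## 2 Model

Fix a filtered probability space satisfying the usual conditions, and constants $T,q,\eta>0$ and $\phi_1,\chi\ge0$. Let $B$ be a progressively measurable, square integrable process, the cost per unit time of holding one share. The unaffected price is
$$S_t=S_0+\int_0^tB_s\,ds-H_t+M_t. \tag{2.1}$$
Here $S_0$ is a constant, $M$ is a square integrable martingale, $H$ is adapted and càdlàg with square integrable total variation, and $H_0=M_0=0$. We call the drift *adverse* if $H$ is nondecreasing.

Let $\mathbb H$ be the space of processes $f_t=\int_0^t\dot f_s\,ds$ with $\dot f$ progressively measurable and $\mathbb E\int_0^T\dot f_t^2dt<\infty$. An *inventory* is a process $Q\in q+\mathbb H$, and $c=-\dot Q$ is its selling rate.

Transient impact is described by a kernel $G:(0,\infty)\to[0,\infty)$. Except in Proposition 5.2, we assume that $G$ is convex, nonincreasing and integrable near $0$. This covers $G=0$, exponential kernels, and $G(t)=t^{-\beta}$ with $0<\beta<1$. The objective is
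$$J(Q)=\mathbb E\bigg[\int_0^Tc_t\Big(S_t-\eta c_t-\int_0^tG(t-s)c_s\,ds\Big)dt+Q_T(S_T-\chi Q_T)-\int_0^T(\phi_1Q_t^2+B_tQ_t)\,dt\bigg].$$
Since $\sup_t|Q_t|\in L^2$, the integral $\int Q\,dM$ is a martingale. Integration by parts therefore gives
$$J(Q)=qS_0-\mathbb E\int_0^TQ_t\,dH_t-\mathbb E\,\mathcal E(Q,Q), \tag{2.2}$$
where, for $f,g$ in the Sobolev space $H^1(0,T)$,
$$\mathcal E(f,g)=\int_0^T(\eta\dot f_t\dot g_t+\phi_1f_tg_t)\,dt+\frac12\int_0^T\!\!\int_0^TG(|t-s|)\dot f_t\dot g_s\,ds\,dt+\chi f_Tg_T .$$

We compare three inventories.

- The *signal-free schedule* $\bar Q$ minimizes $\mathcal E(Q,Q)$ over deterministic paths starting at $q$. We put $\bar v=J(\bar Q)$.
- The *unconstrained optimum* $Q^u$ maximizes $J$ over all inventories.
- The *constrained optimum* $Q^o$ maximizes $J$ over nonnegative inventories. We put $V=J(Q^o)$.

**Proposition 2.1.** *These three inventories exist and are unique, and $\bar Q>0$ on $[0,T]$.*

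The *gain* of an inventory $Q$ is $J(Q)-\bar v$, so $V-\bar v$ is the value of the signal to a seller who cannot go short. Our guarantees concern this gain, and not the total execution cost. Purchases are allowed in the definition of $V$. In Section 4 they are forbidden, as in [6].

## 3 Guarantees for tapered strategies

Both $\bar Q$ and $Q^u$ solve linear equations, and we build strategies from these two paths alone. Define
$$R_t=1-Q^u_t/\bar Q_t. \tag{3.1}$$
This is the fraction of the scheduled inventory that the unconstrained trader has sold early. That trader is short exactly when $R_t>1$.

A *taper* is a Lipschitz function $\Psi:[0,\infty)\to[0,1]$ with $\Psi(0)=0$ and $0\le\Psi'\le1$. When $R\ge0$, it defines the nonnegative inventory
$$Q^\Psi_t=\bar Q_t\big(1-\Psi(R_t)\big).$$
Put
$$K_\Psi(x)=\int_0^x\big(2\Psi'-(\Psi')^2\big)dy,\qquad K(x)=\begin{cases}x,&x\le1,\\2-1/x,&x\ge1,\end{cases}\qquad r(\Psi)=\inf_{x>0}\frac{K_\Psi(x)}{K(x)}.$$

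**Theorem 3.1.** *Assume that the drift is adverse. Then $R\ge0$ and $(Q^u)^+\le Q^o\le\bar Q$. For every taper $\Psi$,*
$$\frac12\,\mathbb E\int_0^TK_\Psi(R_t)\bar Q_t\,dH_t\ \le\ J(Q^\Psi)-\bar v\ \le\ V-\bar v\ \le\ \frac12\,\mathbb E\int_0^TK(R_t)\bar Q_t\,dH_t, \tag{3.2}$$
*and the first inequality is an equality if $G=0$. In particular,*
$$J(Q^\Psi)-\bar v\ \ge\ r(\Psi)\,(V-\bar v).$$

Let $x_*=1.1141\ldots$ be the root of $x\sin x=1$ in $(0,\pi/2)$, and let $r_*=\sin^2x_*=0.8055\ldots$. Define
$$\Psi_*(x)=\begin{cases}(1-\cos x_*)\,x,&x\le1,\\[2pt]1+x-\sqrt{x^2-r_*}-\sqrt{r_*}\arcsin(\sqrt{r_*}/x),&x\ge1.\end{cases}$$
The two expressions agree at $x=1$ because $x_*\sin x_*=1$. Moreover $\Psi_*(\infty)=1$, and differentiation gives
$$\Psi_*'(x)=1-\sqrt{1-r_*K'(x)},\qquad K'(x)=\min(1,x^{-2}). \tag{3.3}$$
So $\Psi_*$ is a taper and $K_{\Psi_*}=r_*K$. Table 1 compares it with two simpler tapers.

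| Strategy | $\Psi(x)$ | $K_\Psi(x)$ | $r(\Psi)$ |
|---|---|---|---|
| Cut off at zero: $(Q^u)^+$ | $\min(x,1)$ | $\min(x,1)$ | $1/2$ |
| Halve the signal, then cut off: $\frac12(\bar Q+Q^u)^+$ | $\min(x/2,1)$ | $\frac34\min(x,2)$ | $3/4$ |
| Optimal taper | $\Psi_*(x)$ | $r_*K(x)$ | $r_*$ |

*Table 1: Guaranteed share of the optimal gain under an adverse drift.*

**Theorem 3.2.**

*(i) The only taper with $r(\Psi)\ge r_*$ is $\Psi_*$.*

*(ii) Let $G=0$, let $T,q,\eta,\phi_1,\chi$ be arbitrary, and let $\delta>0$. There is a market with adverse drift and $V>\bar v$ in which every nonnegative inventory adapted to the filtration generated by $(S,Q^u)$ satisfies*
$$J(Q)-\bar v\le(r_*+\delta)(V-\bar v).$$

The inventories in (ii) may depend on the whole observed history and on the law of the market. Without the constraint, $Q^u$ carries all the information that a trader needs. With the constraint, it carries the fraction $r_*$ of the value of that information in the worst case.

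## 4 The mean-reverting portfolio

In the model of [6], $G=0$, $S=Ae^{\varepsilon}$ and $B=\phi_2S+\phi_3A$, where
$$dA_t=\mu_1A_t\,dt+\sigma_1A_t\,dW^1_t,\qquad d\varepsilon_t=-k\varepsilon_t\,dt+\sigma_2\big(\rho\,dW^1_t+\sqrt{1-\rho^2}\,dW^2_t\big).$$
The Brownian motions are independent, $A_0=a>0$ and $\varepsilon_0=\epsilon$. The constants satisfy $\mu_1,\sigma_1,\sigma_2,k>0$, $|\rho|\le1$ and $\phi_2,\phi_3\ge0$. The value $v$ of [6] is the supremum of $J$ over nonnegative, nonincreasing inventories.

By Itô's formula, (2.1) holds with $dH_t=h_t\,dt$, where
$$h_t=A_t\,\mathfrak h(\varepsilon_t),\qquad \mathfrak h(y)=\phi_3+e^y(ky-\theta),\qquad\theta=\mu_1+\tfrac12\sigma_2^2+\rho\sigma_1\sigma_2-\phi_2 .$$
The function $\mathfrak h$ has its unique minimum at $\theta/k-1$. Hence the drift is adverse if and only if
$$\phi_3\ge k\,e^{\theta/k-1}. \tag{4.1}$$
This is the parameter condition of [6, Proposition 3.1].

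Let $g_3\le0$ solve $g_3'=\phi_1-g_3^2/\eta$ with $g_3(T)=-\chi$, and put
$$b_t=\exp\Big(\frac1\eta\int_0^tg_3(s)\,ds\Big),\qquad\alpha_t=\mathbb E\Big[\int_t^T\frac{b_s}{b_t}\,h_s\,ds\ \Big|\ \mathcal F_t\Big].$$
A Gaussian computation gives $\alpha_t=A_t\,g^*(t,\varepsilon_t)$, with
$$g^*(t,y)=\int_t^T\frac{b_s}{b_t}\,e^{\mu_1(s-t)}\,\mathbb E\big[\mathfrak h\big(ye^{-k(s-t)}+Z_{s-t}\big)\big]ds. \tag{4.2}$$
Here $Z_s$ is normal with mean $\rho\sigma_1\sigma_2(1-e^{-ks})/k$ and variance $\sigma_2^2(1-e^{-2ks})/(2k)$.

In the notation of [6], $\alpha=S(1-g_2)$. Their explicit HJB solution, evaluated at the initial state, and their feedback are
$$w=q(S_0-\alpha_0)+q^2g_3(0)+\frac1{4\eta}\mathbb E\int_0^T\alpha_t^2\,dt,\qquad c^*_t=\frac1{2\eta}\big(\alpha_t-2g_3(t)Q^*_t\big)^+\,\mathbf 1_{\{Q^*_t>0\}}.$$
They propose $c^*$ under (4.1), where the positive part is inactive. We use the same formula when (4.1) fails.

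**Proposition 4.1.** *For all parameters,*
$$\bar Q=qb,\qquad R_t=\frac1{2\eta}\int_0^t\frac{\alpha_s}{\bar Q_s}\,ds,\qquad J(Q^u)=w,\qquad v>\bar v.$$
*If (4.1) holds, then $v=V$ and $Q^*=(Q^u)^+$, and each $Q^\Psi$ has the nonnegative selling rate*
$$c^\Psi_t=\frac1{2\eta}\big(\Psi'(R_t)\,\alpha_t-2g_3(t)Q^\Psi_t\big). \tag{4.3}$$

Thus $w$ is the value of the problem without constraints, and a taper only multiplies the signal in the formula of [6] by $\Psi'(R_t)$. Define the *efficiency* of an inventory by
$$\operatorname{eff}(Q)=\frac{J(Q)-\bar v}{v-\bar v}.$$

**Theorem 4.2.** *Fix all parameters other than $T,a,\epsilon,q$.*

*(i) If (4.1) holds, then $\operatorname{eff}(Q^*)\ge1/2$. For every $T,a,\epsilon$, we have $\operatorname{eff}(Q^*)\to1/2$ as $q\to0$.*

*(ii) If (4.1) fails, the infimum of $\operatorname{eff}(Q^*)$ over $T,a,\epsilon,q$ is $0$.*

**Theorem 4.3.** *For every taper $\Psi$, the infimum of $\operatorname{eff}(Q^\Psi)$ over all parameters satisfying (4.1), all horizons and all initial states equals $r(\Psi)$.*

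**Remark 4.4.** Assume (4.1) and let $D=(Q^u)^-$ be the short position of the unconstrained trader. By (A.3) below, $w-\bar v=\frac12\mathbb E\int_0^TR_t\bar Q_th_t\,dt$. Subtracting the terms of (3.2) from this gives
$$\frac12\,\mathbb E\int_0^T\frac{h_tD_t^2}{\bar Q_t+D_t}\,dt\ \le\ w-v\ \le\ w-J(Q^*)=\frac12\,\mathbb E\int_0^Th_tD_t\,dt .$$
So the accuracy of $w$ and of $c^*$ for given parameters can be bounded by simulating $Q^u$ alone.

When $Q^u$ never becomes negative, cutting off is optimal, while $\Psi_*$ earns only the share $r_*$. A taper fitted to the model removes this trade-off.

**Proposition 4.5.** *Assume (4.1) and let $N(x)=\frac12\mathbb E\int_0^Th_t\bar Q_t\mathbf 1_{\{R_t>x\}}dt$. If $N(1)=0$, then $Q^*$ is optimal. Otherwise there is $\lambda>0$ such that*
$$\hat\Psi(x)=\int_0^x\big(1-\lambda/N(y)\big)^+dy$$
*satisfies $\hat\Psi(\infty)=1$, where the integrand is $0$ if $N(y)=0$. This taper maximizes $J(Q^\Psi)$ over all tapers. It is strictly better than $Q^*$, and its efficiency is at least $r_*$.*

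## 5 General drifts and general kernels

We return to the setting of Section 2, where purchases are allowed. For a drift of either sign the guarantees survive, at the cost of one more input. Let $P$ be the optimal nonnegative inventory started from $q=0$, and let $V_0\ge0$ be its value. The process $P$ does not depend on the order size. It vanishes when the drift is adverse, but we have no closed form for it in general.

**Theorem 5.1.** *For any $H$ as in (2.1), the process $\hat R=R+P/\bar Q$ is nonnegative. For every taper $\Psi$, the inventory $Q=P+\bar Q(1-\Psi(\hat R))$ is nonnegative and satisfies*
$$J(Q)-\bar v-V_0\ \ge\ r(\Psi)\,(V-\bar v-V_0).$$
*For $\Psi(x)=\min(x,1)$ this inventory is $\max(Q^u,P)$.*

Convexity of the kernel cannot be dropped from the guarantee for cutting off.

**Proposition 5.2.** *Let $G$ be continuous and integrable on $(0,T)$, with $\iint G(|t-s|)c_tc_s\,ds\,dt\ge0$ for all $c\in L^2(0,T)$. Suppose that $G$ is not convex on $(0,T)$. For every sufficiently large $\phi_1$ there is a deterministic adverse drift such that, as $q\to0$, $J((Q^u)^+)$ has a strictly negative limit, while $V$ and $\bar v$ tend to $0$.*

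## 6 Conclusion

With linear impact, a convex nonincreasing kernel and an adverse drift, cutting off the unconstrained strategy at zero keeps at least half of the value of the signal. In the model of Cesari and Zheng, under their parameter condition, it keeps exactly half in the limit of small orders. Without that condition their feedback has no positive guarantee. For an adverse drift, an explicit taper raises the guarantee to $0.8055\ldots$, and a better guarantee requires information beyond the price and the unconstrained solution.

## Appendix A. Proofs

We begin with a representation of $\mathcal E$. A convex nonincreasing kernel is a mixture of triangular ones:
$$G(t)=G(\infty)+\int_{(0,\infty)}(l-t)^+\,G''(dl).$$
Extend $f,g\in H^1(0,T)$ continuously by constants outside $[0,T]$. Since $(l-|t-s|)^+$ is the length of $\{x:\ s,t\in[x,x+l]\}$,
$$\iint(l-|t-s|)^+\dot f_t\dot g_s\,ds\,dt=\int_{\mathbb R}(f_{x+l}-f_x)(g_{x+l}-g_x)\,dx .$$
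The constant $G(\infty)$ contributes a multiple of $(f_T-f_0)(g_T-g_0)$. Hence there is a nonnegative measure $\nu$ on $\{0\le s<t\le T\}$ such that
$$\mathcal E(f,g)=\int_0^T(\eta\dot f\dot g+\phi_1fg)\,dt+\int(f_t-f_s)(g_t-g_s)\,\nu(ds,dt)+\chi f_Tg_T. \tag{A.1}$$
Young's convolution inequality, applied to $|\dot f|$ and $|\dot g|$, shows that these integrals converge absolutely and that $\mathcal E$ is continuous on $H^1$.

### A.1 Proof of Proposition 2.1

By (A.1), $\mathcal E(f,f)\ge\eta\int\dot f^2dt$. Each of the three problems therefore minimizes a continuous, strongly convex functional over a nonempty closed convex subset of a Hilbert space, and has a unique solution. The first-order condition for $\bar Q$ is
$$\mathcal E(\bar Q,g)=0\quad\text{for all }g\in H^1\text{ with }g_0=0. \tag{A.2}$$

By (A.1), $\mathcal E(|\bar Q|,|\bar Q|)\le\mathcal E(\bar Q,\bar Q)$, so uniqueness gives $\bar Q\ge0$. For $\delta>0$, take $g=(\bar Q+\delta)^{-1}-(q+\delta)^{-1}$ in (A.2). The $\nu$-term is nonpositive and $\bar Qg\le1$, so
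$$\eta\int_0^T\Big(\frac d{dt}\log(\bar Q_t+\delta)\Big)^2dt\le\phi_1T+\chi .$$
Applying the Cauchy–Schwarz inequality and letting $\delta\to0$, we obtain $\bar Q\ge q\exp\big(-\sqrt{T(\phi_1T+\chi)/\eta}\big)$. ∎

### A.2 Proof of Theorem 3.1

We first change variables and then prove a lemma. By Proposition 2.1, multiplication by $\bar Q$ is an isomorphism of $\mathbb H$. So every inventory is $Q=\bar Q(1-f)$ for a unique $f\in\mathbb H$, and $Q\ge0$ means $f\le1$. Give $\mathbb H$ the equivalent inner product
$$(f,g)=\mathbb E\,\mathcal E(\bar Qf,\bar Qg),$$
with norm $\|\cdot\|$.

By (2.2) and (A.2), the gain of $\bar Q(1-f)$ is $\mathbb E\int f\bar Q\,dH-\|f\|^2$. It is maximized at $f=R$. Hence, for all $f\in\mathbb H$,
$$(R,f)=\frac12\,\mathbb E\int_0^Tf_t\bar Q_t\,dH_t,\qquad J\big(\bar Q(1-f)\big)-\bar v=2(R,f)-\|f\|^2. \tag{A.3}$$

By (A.2), $\mathcal E(\bar Q,\bar Qfg)=0$ on each path. Subtract this from $\mathcal E(\bar Qf,\bar Qg)$ and use (A.1). The terms with $\phi_1$ and $\chi$ cancel, and expanding the others gives the ground state formula
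$$(f,g)=\mathbb E\bigg[\eta\int_0^T\bar Q_t^2\dot f_t\dot g_t\,dt+\int\bar Q_s\bar Q_t(f_t-f_s)(g_t-g_s)\,\nu(ds,dt)\bigg]. \tag{A.4}$$
It follows that
$$(f^+,f^-)\le0,\qquad\|\varphi(f)\|\le\|f\|\quad\text{for every 1-Lipschitz }\varphi\text{ with }\varphi(0)=0. \tag{A.5}$$

**Lemma A.1.** *Let $X\in\mathbb H$ satisfy $(X,g)\ge0$ for every nonnegative $g\in\mathbb H$. Put $\Gamma(f)=2(X,f)-\|f\|^2$. Then:*

*(a) $X\ge0$, and the maximizer $f^o$ of $\Gamma$ over $\{f\le1\}$ satisfies $0\le f^o\le\min(X,1)$;*

*(b) $\Gamma(\Psi(X))\ge(X,K_\Psi(X))$ for every taper $\Psi$, with equality if $G=0$;*

*(c) $\Gamma(f^o)\le(X,K(X))$.*

*Proof.* (a) By (A.5), $0\le(X,X^-)\le-\|X^-\|^2$, so $X\ge0$. The hypothesis and (A.5) give $\Gamma(f^+)\ge\Gamma(f)$. Also $\Gamma(f)=\|X\|^2-\|X-f\|^2$ and $X-\min(f,X)=(X-f)^+$, so $\Gamma(\min(f,X))\ge\Gamma(f)$. Both operations preserve the constraint $f\le1$. The maximizer is unique, so it is fixed by both.

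(b) Let $\Lambda(x)=\int_0^x(\Psi')^2dy$. The Cauchy–Schwarz inequality gives
$$(\Psi(y)-\Psi(x))^2\le(y-x)(\Lambda(y)-\Lambda(x)),$$
and the chain rule gives $\big(\frac d{dt}\Psi(X)\big)^2=\dot X\,\frac d{dt}\Lambda(X)$ almost everywhere. By (A.4), $\|\Psi(X)\|^2\le(X,\Lambda(X))$, with equality if $\nu=0$. Since $K_\Psi=2\Psi-\Lambda$, this proves (b).

(c) Write $f=f^o$, fix $\delta>0$, and put $Y=X+\delta$ and $g=f^2/Y$. Since $0\le f\le1$ and $Y\ge\delta$, we have $g\in\mathbb H$. Picone's identities read
$$\dot f^2-\dot X\dot g=\Big(\dot f-\frac{f\dot X}{Y}\Big)^2,\qquad(f_t-f_s)^2-(X_t-X_s)(g_t-g_s)=Y_sY_t\Big(\frac{f_t}{Y_t}-\frac{f_s}{Y_s}\Big)^2.$$
By (A.4) they give $\|f\|^2\ge(X,g)$, so $\Gamma(f)\le(X,2f-g)$.

Now $\max_{0\le z\le1}(2z-z^2/y)=K(y)$ for $y>0$, and $K$ is 1-Lipschitz. Therefore
$$2f-g\le\min\big(K(X)+\delta,\,2f\big)\le K(X)+\min(\delta,2f).$$
By the hypothesis on $X$,
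$$\Gamma(f)\le(X,K(X))+(X,\min(\delta,2f)).$$
The time derivative of $\min(\delta,2f)$ is $2\dot f\,\mathbf 1_{\{0<2f<\delta\}}$, which tends to $0$ in $L^2(dt\otimes\mathbb P)$ as $\delta\to0$. This proves (c). ∎

We now prove the theorem. If $H$ is nondecreasing, (A.3) shows that $X=R$ satisfies the hypothesis of the lemma, and that $\Gamma(f)$ is the gain of $\bar Q(1-f)$. Part (a) gives $R\ge0$ and $(Q^u)^+\le Q^o\le\bar Q$. Parts (b) and (c), together with (A.3), give the outer inequalities in (3.2). The middle one holds because $Q^\Psi\ge0$. The last assertion follows from $K_\Psi\ge r(\Psi)K$. ∎

### A.3 Proof of Theorem 3.2

Write $\gamma_*=\Psi_*'$ and $F=\cos x_*/(1-\gamma_*)$. By (3.3), $F$ equals $1$ on $[0,1]$ and then decreases continuously to $\cos x_*>0$. Fix $m>1$. Let $L$ be a random variable with values in $[1,m]$ and $\mathbb P(L>x)=F(x)$ for $x<m$. Note that $\mathbb P(L=m)>0$.

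For any real $\gamma$,
$$F\,(2\gamma-\gamma^2)=r_*FK'+2\cos x_*\,(\gamma-\gamma_*)-F\,(\gamma-\gamma_*)^2 .$$
Hence every $\gamma\in L^2(0,m)$ with $\int_0^m\gamma\,dx\le1$ satisfies
$$\int_0^mF\,(2\gamma-\gamma^2)\,dx\le r_*\,\mathbb EK(L)+2\big(1-\Psi_*(m)\big)-\int_0^mF\,(\gamma-\gamma_*)^2dx. \tag{A.6}$$

(i) Let $K_\Psi\ge r_*K$ and take $\gamma=\Psi'$. The left side of (A.6) is $\mathbb EK_\Psi(L)\ge r_*\mathbb EK(L)$. So $\int_0^mF(\gamma-\gamma_*)^2dx\le2(1-\Psi_*(m))$. Letting $m\to\infty$ gives $\Psi=\Psi_*$.

(ii) Define the clock $\ell(t)=\kappa\int_0^t(\eta\bar Q_s^2)^{-1}ds$, with $\kappa>0$ chosen so that $\ell(T)=m$. Let $L$ be $\mathcal F_0$-measurable, put $\tau=\ell^{-1}(L)$, and take
$$B=M=0,\qquad H_t=\frac{2\kappa}{\bar Q_\tau}\,\mathbf 1_{\{t\ge\tau\}} .$$
The price makes one downward jump, at a time known to the fully informed trader. It stays positive if $S_0$ is large.

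For $f\in\mathbb H$, write $f_t=\int_0^{\ell(t)}\gamma(x)\,dx$. By (A.3) and (A.4), the gain of $\bar Q(1-f)$ is
$$\kappa\,\mathbb E\int_0^m\big(2\gamma(x)\mathbf 1_{\{x<L\}}-\gamma(x)^2\big)dx. \tag{A.7}$$
Pointwise maximization gives $R_t=\min(\ell(t),L)$. The feasible choice $\gamma=L^{-1}\mathbf 1_{\{x<L\}}$ gives $V-\bar v\ge\kappa\,\mathbb EK(L)\ge\kappa$.

On $\{\tau>t\}$, the pair $(S,Q^u)$ follows one deterministic path up to time $t$. So a continuous process $f$ adapted to its filtration agrees on $[0,\tau]$ with a deterministic function. Suppose that $f\in\mathbb H$ and $f\le1$. Since $\mathbb P(\tau=T)>0$, this function has the form $\int_0^{\ell(t)}\gamma^0dx$ with $\gamma^0\in L^2(0,m)$ and $\int_0^m\gamma^0dx\le1$.

Dropping the nonpositive contribution of $\{x\ge L\}$ in (A.7), and then using (A.6), we bound the gain by
$$\kappa\int_0^mF\,\big(2\gamma^0-(\gamma^0)^2\big)dx\le\big(r_*+2(1-\Psi_*(m))\big)(V-\bar v).$$
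It remains to choose $m$ with $2(1-\Psi_*(m))\le\delta$. ∎

### A.4 Proof of Proposition 4.1

The Riccati equation gives $\eta\ddot b=\phi_1b$ and $\eta\dot b_T+\chi b_T=0$. So $qb$ satisfies (A.2), and $\bar Q=qb$. Integration by parts gives $\mathcal E(\bar Q,\bar Q)=-q^2g_3(0)$, and (2.2) gives
$$\bar v=q(S_0-\alpha_0)+q^2g_3(0).$$

By Fubini's theorem and conditioning, $\mathbb E\int f\bar Qh\,dt=\mathbb E\int\dot f\bar Q\alpha\,dt$. Hence, for $Q=\bar Q(1-f)$,
$$J(Q)-\bar v=\mathbb E\int_0^T(\alpha_tz_t-\eta z_t^2)\,dt,\qquad z=\bar Q\dot f=c+g_3Q/\eta. \tag{A.8}$$
The maximizer is $z=\alpha/(2\eta)$. This gives the formula for $R$ and $J(Q^u)=w$.

Since $\bar Q$ is nonincreasing, every nondecreasing $f\le1$ defines a nonnegative, nonincreasing inventory. Take $\dot f=(y/T)\mathbf 1_{\{\alpha>0\}}$ with $0<y\le1$. Then
$$v-\bar v\ge\frac{yq}T\,\mathbb E\int_0^Tb_t\alpha_t^+dt-\frac{\eta y^2q^2}T. \tag{A.9}$$
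The function $\mathfrak h$ is bounded below and tends to $+\infty$ at $+\infty$. By (4.2), for $t<T$ the function $g^*(t,\cdot)$ is positive at large arguments, so the expectation in (A.9) is positive. Taking $y$ small gives $v>\bar v$.

Now assume (4.1), so that $h\ge0$ and $\alpha\ge0$. If $f\le1$, its running maximum $\tilde f$ satisfies $f\le\tilde f\le1$ and $|d\tilde f/dt|\le|\dot f|$. By (A.3) and (A.4), the gain of $\tilde f$ is at least that of $f$. Hence $v=V$.

Differentiating $Q^\Psi$ gives (4.3). Finally, $Q^u$ has selling rate $(\alpha-2g_3Q^u)/(2\eta)$. Since $R$ is nondecreasing, $Q^u$ stays nonpositive after reaching zero. Thus $Q^*=(Q^u)^+$. ∎

### A.5 Proof of Theorem 4.2

(i) The lower bound follows from Theorem 3.1 and Proposition 4.1.

Under (4.1), $\mathfrak h$ is positive except at one point at most, so $\alpha>0$ on $[0,T)$. Neither $\alpha$ nor $b$ depends on $q$. Hence $R_t\to\infty$ as $q\to0$, for every $t>0$.

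For $0<\gamma\le1$, the taper $\Psi(x)=\min(\gamma x,1)$ has $K_\Psi(\infty)=2-\gamma$. The equality in (3.2) and dominated convergence give
$$\frac{J(Q^\Psi)-\bar v}q\longrightarrow\frac{2-\gamma}2\,\alpha_0 .$$
The case $\gamma=1$ is $Q^*$, and $v\ge J(Q^\Psi)$ for every $\gamma$. So $\limsup_{q\to0}\operatorname{eff}(Q^*)\le1/(2-\gamma)$. Now let $\gamma\to0$.

(ii) Let $\tau_q$ be the time at which $Q^*$ reaches zero, or $T$ if it does not. For $Q^*$, the process $z$ in (A.8) equals $\max\big(\alpha/(2\eta),\,g_3Q^*/\eta\big)$ before $\tau_q$, and $0$ afterwards. It thus lies between $0$ and $\alpha/(2\eta)$, so the gain is nonnegative. Also $\int_0^T|z|\,dt\le Cq$ with $C=1+T\max|g_3|/\eta$. Therefore
$$0\le J(Q^*)-\bar v\le Cq\,\mathbb E\sup_{t\le\tau_q}|\alpha_t|. \tag{A.10}$$

Since (4.1) fails, $\mathfrak h$ has a zero in $(\theta/k-1,\infty)$, where $\mathfrak h'>0$. By (4.2), $g^*$ is $C^1$. The same formula shows that, as $T\to0$, $g^*(0,\cdot)/T\to\mathfrak h$ locally uniformly together with its first derivative. We can therefore fix a small $T$ and an $\epsilon$ with
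$$g^*(0,\epsilon)=0,\qquad\partial_yg^*(0,\epsilon)>0 .$$

Then $\alpha_0=0$. By the law of the iterated logarithm for $\varepsilon$, almost surely $\alpha$ takes positive values at arbitrarily small times. By continuity, $\int_0^t\alpha_s^+ds>0$ for every $t>0$. Since $c^*\ge\alpha^+/(2\eta)$ before $\tau_q$, we get $\tau_q\to0$ almost surely as $q\to0$.

By (4.2), $g^*$ grows at most exponentially in $y$, so $\sup_t|\alpha_t|$ is integrable. Dominated convergence in (A.10) shows that the gain of $Q^*$ is $o(q)$. On the other hand, (A.9) with $y=1$ gives $\liminf_{q\to0}(v-\bar v)/q>0$. Hence $\operatorname{eff}(Q^*)\to0$. ∎

### A.6 Proof of Theorem 4.3

The infimum is at least $r(\Psi)$ by Theorem 3.1 and Proposition 4.1. For the converse, fix $x>0$. For $n\ge1$, take
$$T=k=\phi_3=1,\quad\phi_1=\chi=\rho=\epsilon=0,\quad\eta=\tfrac12,\quad q=\tfrac1x,$$
$$\mu_1=\phi_2=n,\quad\sigma_1=\sigma_2=\tfrac1n,\quad a=ne^{-n}.$$
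Then $\theta=1/(2n^2)$, so (4.1) holds. Moreover $\bar Q\equiv q$ and $h_t=ne^{n(t-1)}\zeta^n_t$, where
$$\zeta^n_t=e^{W^1_t/n-t/(2n^2)}\big(1+e^{\varepsilon_t}(\varepsilon_t-\theta)\big).$$

Since $\varepsilon_t$ is a centred normal variable with variance at most $n^{-2}$, we have $\sup_t\mathbb E|\zeta^n_t-1|^2\to0$. It follows that $\alpha\to1$ in $L^2(dt\otimes\mathbb P)$, and that $\sup_t\mathbb E|R_t-xt|^2\to0$.

The measures $ne^{n(t-1)}dt$ on $[0,1]$ converge weakly to the unit mass at $1$, and $K_\Psi$ is bounded and Lipschitz. The equality in (3.2) therefore gives
$$J(Q^\Psi)-\bar v\to\tfrac q2K_\Psi(x).$$
With $y=\min(x,1)$, the feasible choice $f_t=yt$ in (A.8) gives
$$\liminf_n\,(v-\bar v)\ge qy-\tfrac12q^2y^2=\tfrac q2K(x).$$
So $\limsup_n\operatorname{eff}(Q^\Psi)\le K_\Psi(x)/K(x)$, and $x$ was arbitrary. ∎

### A.7 Proof of Proposition 4.5

If $N(1)=0$, the two outer terms of (3.2) coincide for $\Psi(x)=\min(x,1)$, so $Q^*$ is optimal.

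Let $N(1)>0$. The function $N$ is bounded, nonincreasing and right-continuous, and it tends to $0$ at infinity. Hence $\lambda\mapsto\int_0^\infty(1-\lambda/N)^+dx$ is finite and continuous on $(0,\infty)$. It vanishes for large $\lambda$. As $\lambda\to0$, it tends to the length of $\{N>0\}$, which exceeds $1$. So it equals $1$ for some $\lambda>0$.

For a taper with derivative $\gamma$, the equality in (3.2), Fubini's theorem and $\int_0^\infty\gamma\,dx\le1$ give
$$J(Q^\Psi)-\bar v=\int_0^\infty N(2\gamma-\gamma^2)\,dx\le2\lambda+\int_0^\infty\big[N(2\gamma-\gamma^2)-2\lambda\gamma\big]dx .$$
The inequality is an equality for $\hat\Psi$. The last integrand has the unique maximizer $\gamma=\hat\Psi'$ over $\gamma\ge0$. So $\hat\Psi$ is the unique best taper. It differs from $\min(x,1)$ because $\hat\Psi'<1$, and it is at least as good as $\Psi_*$. ∎

### A.8 Proof of Theorem 5.1

By (2.2) and (A.3), an inventory $\bar Qg$ started from zero has value $-2(R,g)-\|g\|^2$. So $p=P/\bar Q$ is the projection of $-R$ onto the cone of nonnegative elements of $\mathbb H$. For $\hat R=R+p$ this means
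$$(\hat R,g)\ge0\ \text{ for all }g\ge0,\qquad(\hat R,p)=0,\qquad V_0=\|p\|^2 .$$
Thus Lemma A.1 applies with $X=\hat R$, and $\hat R\ge0$.

Write an inventory as $Q=P+\bar Q(1-f)$. By (A.3),
$$J(Q)-\bar v=2(\hat R-p,f-p)-\|f-p\|^2=V_0+\Gamma(f).$$
The constraint $Q\ge0$ is $f\le1+p$. It implies $0\le(f-1)^+\le p$, hence $(\hat R,(f-1)^+)=0$. Together with (A.5), this gives $\Gamma(\min(f,1))\ge\Gamma(f)$. So $V-\bar v-V_0=\max_{f\le1}\Gamma(f)$.

By parts (b) and (c) of the lemma and the inequality $K_\Psi\ge r(\Psi)K$,
$$\Gamma(\Psi(\hat R))\ge(\hat R,K_\Psi(\hat R))\ge r(\Psi)\,(\hat R,K(\hat R))\ge r(\Psi)(V-\bar v-V_0).$$
The last assertion follows from $\bar Q(1-\hat R)=Q^u-P$. ∎

### A.9 Proof of Proposition 5.2

Let $\mathcal E_0$ be the form $\mathcal E$ with $\phi_1=0$. It is continuous on $H^1$, and $\mathcal E_0(f,f)\ge\eta\int\dot f^2dt$. So $\bar Q$, $Q^u$ and $V$ are well defined, and (A.2) holds.

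Let $j\ge0$ be an even mollifier supported in $[-\delta,\delta]$. Since $G$ is continuous and not convex, for small $\delta$ there is $y\in(2\delta,T-2\delta)$ with $(G*j*j)''(y)<0$. Let $f$ and $g$ be translates of $j$, supported in $(0,T)$, whose centres are at distance $y$. Their supports are disjoint, and
$$\mathcal E_0(f,g)=-\tfrac12(G*j*j)''(y)>0 .$$

Take $B=M=0$ and $dH=2\phi_1f\,dt$. By (2.2) and (A.2), $Q^u=\bar Q-u$, where $u$ minimizes
$$\mathcal E_0(u,u)+\phi_1\int_0^T(u-f)^2dt$$
over $H^1$ functions with $u_0=0$. Comparing $u$ with $f$ shows that, as $\phi_1\to\infty$, $u$ is bounded in $H^1$ and tends to $f$ in $L^2$. Hence $u\to f$ weakly in $H^1$. The first-order condition in the direction $g$ gives
$$\phi_1\int_0^Tug\,dt=-\mathcal E_0(u,g)\longrightarrow-\mathcal E_0(f,g)<0 .$$
So $u^-\ne0$ for all large $\phi_1$. Fix such a $\phi_1$.

The function $u$ does not depend on $q$, and $\bar Q$ is proportional to $q$. As $q\to0$, we thus have $(Q^u)^+\to u^-$ in $H^1$, and
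$$J\big((Q^u)^+\big)\longrightarrow-\int_0^Tu^-\,dH-\mathcal E(u^-,u^-)<0 .$$
By (2.2), $\bar v\to0$ and $V\le qS_0$. Finally, $V$ is at least the value of the constant inventory $q$, which tends to $0$. ∎

## References

[1] Abi Jaber, E., De Carvalho, N., Pham, H. (2024). *Trading with propagators and constraints: applications to optimal execution and battery storage.* arXiv:2409.12098.

[2] Abi Jaber, E., Neuman, E. (2022). *Optimal liquidation with signals: the general propagator case.* arXiv:2211.00447.

[3] Alfonsi, A., Schied, A., Slynko, A. (2012). *Order book resilience, price manipulation, and the positive portfolio problem.* SIAM Journal on Financial Mathematics, 3(1), 511–533.

[4] Almgren, R., Chriss, N. (2001). *Optimal execution of portfolio transactions.* Journal of Risk, 3(2), 5–39.

[5] Brunovský, P., Černý, A., Komadel, J. (2018). *Optimal trade execution under endogenous pressure to liquidate: theory and numerical solutions.* European Journal of Operational Research, 264(3), 1159–1171.

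[6] Cesari, R., Zheng, H. (2020). *Optimal liquidation in a mean-reverting portfolio.* arXiv:2010.02624.

[7] Cesari, R., Zheng, H. (2021). *Stochastic maximum principle for optimal liquidation with control-dependent terminal time.* arXiv:2107.08489.

[8] El-Yaniv, R., Fiat, A., Karp, R. M., Turpin, G. (2001). *Optimal search and one-way trading online algorithms.* Algorithmica, 30(1), 101–139.

[9] Frank, R. L., Seiringer, R. (2008). *Non-linear ground state representations and sharp Hardy inequalities.* Journal of Functional Analysis, 255(12), 3407–3430.

[10] Gatheral, J., Schied, A. (2011). *Optimal trade execution under geometric Brownian motion in the Almgren and Chriss framework.* International Journal of Theoretical and Applied Finance, 14(3), 353–368.

[11] Lin, Q., Yi, H., Pang, J., Chen, M., Wierman, A., Honig, M., Xiao, Y. (2019). *Competitive online optimization under inventory constraints.* Proceedings of the ACM on Measurement and Analysis of Computing Systems, 3(1).

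[12] Neuman, E., Voß, M. (2022). *Optimal signal-adaptive trading with temporary and transient price impact.* SIAM Journal on Financial Mathematics, 13(2), 551–575.

[13] Schied, A. (2013). *Robust strategies for optimal order execution in the Almgren–Chriss framework.* Applied Mathematical Finance, 20(3), 264–286.
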